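\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{cite,bm}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\va}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\p}{\bm{p}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{\textbf{Expressive Power of Neural Networks with Sparse Inputs by Ordered Covers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Lipschitz function on the $k$-sparse vectors of $[-1,1]^d$ can be approximated by a ReLU network whose size depends only weakly on $d$. Cai, Li, Sun and Wang proved this by combining random projections, Lipschitz extension and an approximation theorem on the cube. In this paper, we give a short proof that needs none of these tools. We list the points of a finite cover by decreasing norm and write down a network with two hidden layers, each having one neuron per point. Its error is estimated by a telescoping sum and the Cauchy--Schwarz inequality. For a $1$-Lipschitz function, $m$ neurons give error at most $10\sqrt d\,m^{-1/(2k)}$, which implies the original bound. The same network applies to inputs on a manifold, where the estimate involves neither the ambient dimension nor the condition number.
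\end{abstract}

\section{Introduction}

The number of neurons needed to approximate a general Lipschitz function of $d$ variables grows exponentially with $d$. Much smaller networks suffice when the inputs have a low-dimensional structure. A basic example is the set of sparse vectors
\[
\mathcal{S}_k=\{\x\in\R^d:\ \x\text{ has at most $k$ nonzero entries}\}.
\]
Let $F_m^d$ denote the functions computed by fully-connected ReLU networks with $d$ inputs and $m$ neurons, and let $\Lip(f)$ be the Lipschitz constant of $f$ for the Euclidean norm. The main theorem of Cai-Li-Sun-Wang \cite[Theorem 3.1]{CLSW} says that there is a universal constant $C>0$ such that, for $k\ll d$, Lipschitz $f:\mathcal{S}_k\to\R$ and sufficiently large $m$,
\begin{equation}\label{eq:CLSW}
\inf_{f_0\in F_m^d}\ \sup_{\x\in\mathcal{S}_k\cap[-1,1]^d}|f(\x)-f_0(\x)|
\le C\Lip(f)\,k^{\frac32}\log(d/k)\,m^{-\frac{C}{k\log(d/k)}}.
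\end{equation}
Their proof rests on three theorems: the restricted isometry property of Gaussian matrices, the McShane--Whitney extension theorem, and Hanin's approximation theorem on the cube \cite{Hanin}. Karnik-Wang-Iwen \cite{KWI} developed the same scheme for general sets admitting a Johnson--Lindenstrauss embedding. Nakada-Imaizumi \cite{NI} and Nagler-Langer \cite{NL} obtained rates for H\"older classes of arbitrary smoothness on sets of low Minkowski dimension.

The shortest route to \eqref{eq:CLSW} that we can assemble from the literature uses McShane's formula $\max_i\{f(\p_i)-\Lip(f)\|\x-\p_i\|_1\}$ on a finite cover $\p_1,\dots,\p_N$ of the domain. Beck-Jentzen-Kuckuck \cite[Section 3.1]{BJK} used this formula for ReLU approximation. Bal\'azs \cite{Balazs} applied it to data of low intrinsic dimension, and also gave approximation results for differences of two maxima of affine functions. These formulas still have to be turned into networks. After estimating the error, one builds a network for the maximum of $N$ numbers by recursion, feeds it with the $N$ distances or affine functions, and counts the neurons of the composition. The depth of the result grows with $N$.

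In this paper, we use a formula, \eqref{eq:layers}--\eqref{eq:output} below, which is already a network as written. It has two hidden layers of $N$ neurons each, so the stage of building and composing subnetworks disappears, while the error estimate still takes only a few lines. Counting the points of a sparse grid then proves \eqref{eq:CLSW}, and no outside theorem is used. We obtain the exponent $1/(2k)$, which is better than that of \eqref{eq:CLSW} for $k\ll d$. McShane's formula gives $1/k$, and so does our argument if one more layer is allowed (Remark \ref{rem:three}).

The idea is that a half-space can do the job of a small ball, provided that the points of larger norm have been dealt with first. Cutting off small pieces by hyperplanes is an old device. It appears in the sequential learning of Marchand-Golea-Ruj\'an \cite{MGR} and, closest to the present setting, in the work of Hanin-Sellke \cite{HS}, who extend an approximation through concentric balls one small piece at a time and spend new layers on each piece. We handle all the pieces in a single layer, by an additive form of the standard telescoping partition of unity (compare \cite[Theorem 2.13]{Rudin}). What is new here, as far as we know, is the combination of these two devices with a cover sorted by norm.

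Section \ref{sec:covers} describes the covers that we need. Section \ref{sec:power} constructs the network and applies it to sparse inputs, and then to manifolds, where we obtain the companion result \cite[Theorem 3.3]{CLSW} with a necessary correction to its printed statement.

\section{Covers of Low-Dimensional Sets}\label{sec:covers}

A finite subset $P$ of $K\subset\R^d$ is a \emph{$\delta$-cover} of $K$ if each $\x\in K$ satisfies $\|\x-\p\|_2\le\delta$ for some $\p\in P$. Both examples below are standard. All logarithms are natural.

\subsection{Covers of Sparse Vectors}

Let $1\le k\le d$ and $K=\mathcal{S}_k\cap[-1,1]^d$. For an integer $q\ge1$, put $P_q=K\cap\frac1q\mathbb{Z}^d$. Rounding each entry of $\x\in K$ to a nearest multiple of $1/q$ keeps the zero entries and moves each of the others by at most $1/(2q)$. Counting supports and then entries, we find that
\begin{equation}\label{eq:grid}
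P_q\text{ is a }\frac{\sqrt k}{2q}\text{-cover of }K,\qquad
|P_q|\le\binom dk(2q+1)^k\le\Big(\frac{3eqd}{k}\Big)^k.
\end{equation}

\subsection{Covers of Smooth Manifolds}

Let $\mathcal{M}\subset\R^d$ be a compact $k$-dimensional Riemannian submanifold of volume $V$. In the terminology of \cite{CLSW}, $\mathcal{M}$ has \emph{geodesic covering regularity} $R$ for resolutions up to $T_0$ if, for every $0<\delta\le T_0$, it is covered by at most $V(R\sqrt k/\delta)^k$ closed geodesic balls of radius $\delta$. Euclidean distance is at most geodesic distance, so in this case
\begin{equation}\label{eq:mancover}
\mathcal{M}\text{ has a $\delta$-cover with at most }V\big(R\sqrt k/\delta\big)^k\text{ points},\qquad 0<\delta\le T_0.
\end{equation}

\section{Expressive Power of Neural Networks by Ordered Covers}\label{sec:power}

\subsection{Fully-Connected Neural Networks}

We use the model of \cite{CLSW}. A network with $L$ hidden layers computes
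\[
\bm{W}^{(L+1)}\circ\ReLU\circ\,\bm{W}^{(L)}\circ\cdots\circ\ReLU\circ\,\bm{W}^{(1)}:\R^d\to\R,
\]
where the maps $\bm{W}^{(l)}$ are affine and $\ReLU(t)=\max\{0,t\}$ acts entrywise. Its number of neurons is the sum of the widths of the hidden layers. Since neurons with zero weights can be added to a layer, $F_m^d$ contains the constants and all networks with at most $m$ neurons.

\subsection{Expressive Power for Functions on Bounded Sets}

\begin{thm}\label{thm:cover}
Let $r,\delta>0$, and suppose that $K\subset\{\x\in\R^d:\|\x\|_2\le r\}$ has a $\delta$-cover with $N\ge1$ points. For every Lipschitz $f:K\to\R$, there is a network $f_0$ with two hidden layers of $N$ neurons each such that
\[
\sup_{\x\in K}|f(\x)-f_0(\x)|\le\Lip(f)\sqrt{6r\delta}.
\]
\end{thm}

\begin{proof}
List the cover so that $\|\p_1\|_2\ge\cdots\ge\|\p_N\|_2$. The two hidden layers are
\begin{equation}\label{eq:layers}
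u_i=\ReLU\Big(2-\frac{\langle\p_i,\p_i-\x\rangle}{r\delta}\Big),\qquad
v_i=\ReLU(1-u_1-\cdots-u_i),\qquad 1\le i\le N,
\end{equation}
and, with $v_0=1$, the output is
\begin{equation}\label{eq:output}
f_0(\x)=\sum_{i=1}^N(v_{i-1}-v_i)\,f(\p_i).
\end{equation}

Fix $\x\in K$ and choose $j$ with $\|\x-\p_j\|_2\le\delta$. By the Cauchy--Schwarz inequality $u_j\ge1$, so
\[
1=v_0\ge v_1\ge\cdots\ge v_j=\cdots=v_N=0.
\]
Thus \eqref{eq:output} is a convex combination, and its $i$-th weight can be positive only if $i\le j$ and $u_i>0$. For such an $i$, the first condition gives
\[
\|\x\|_2^2-\|\p_i\|_2^2\le\|\x\|_2^2-\|\p_j\|_2^2=\langle\x+\p_j,\x-\p_j\rangle\le2r\delta,
\]
and the second gives $\langle\p_i,\p_i-\x\rangle<2r\delta$. Therefore
\[
\|\x-\p_i\|_2^2=\|\x\|_2^2-\|\p_i\|_2^2+2\langle\p_i,\p_i-\x\rangle\le6r\delta.
\]
So $f_0(\x)$ is a weighted average of numbers within $\Lip(f)\sqrt{6r\delta}$ of $f(\x)$.
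\end{proof}

\subsection{Expressive Power for Functions with Sparse Inputs}

We now prove \eqref{eq:CLSW}. The assumption $k\ll d$ is needed only in the form $d\ge2k$.

\begin{thm}\label{thm:sparse}
Let $1\le k\le d$, let $f:\mathcal{S}_k\to\R$ be Lipschitz, and let $E_m$ be the left-hand side of \eqref{eq:CLSW}. Then for every $m\ge1$,
\begin{equation}\label{eq:main}
E_m\le\Lip(f)\min\big\{\sqrt k,\ 10\sqrt d\,m^{-\frac1{2k}}\big\},
\end{equation}
and networks with at most two hidden layers achieve this bound. In particular, if $d\ge2k$, then \eqref{eq:CLSW} holds with $C=1/4$ for all sufficiently large $m$.
\end{thm}

\begin{rem}
For a $1$-Lipschitz function, accuracy $\va$ is therefore reached as soon as $m\ge(100d/\va^2)^k$. This is a polynomial in $d$ whose degree does not depend on $\va$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
The set $K=\mathcal{S}_k\cap[-1,1]^d$ lies in the ball of radius $r=\sqrt k$ about $\bm0$, so the constant $f(\bm0)$ gives $E_m\le\Lip(f)\sqrt k$. Put $t=km^{1/k}/(6ed)$. If $t\ge1$, take $q=\lfloor t\rfloor\ge t/2$. By \eqref{eq:grid} we have $2|P_q|\le(6eqd/k)^k\le m$, and Theorem \ref{thm:cover} gives
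\[
E_m\le\Lip(f)\sqrt{3k/q}\le\Lip(f)\sqrt{6k/t}.
\]
If $t<1$, the last bound holds as well, because $\sqrt k\le\sqrt{6k/t}$. Since $6k/t=36ed\,m^{-1/k}$ and $36e<100$, this proves \eqref{eq:main}.

If $d\ge2k$, then $4\log(d/k)>2$. Hence $m^{-1/(2k)}$ decays faster than $m^{-1/(4k\log(d/k))}$, and \eqref{eq:CLSW} with $C=1/4$ follows for large $m$.
\end{proof}

\begin{rem}
The threshold for $m$ can be taken independent of $k$, $d$ and $f$. Let $d\ge2k$, $n=k\log(d/k)$ and $\theta=\log2/\log(d/k)\in(0,1]$, so that $(d/k)^\theta=2$. Applying $\min\{a,b\}\le a^{1-\theta}b^\theta$ to \eqref{eq:main}, we get
\[
E_m\le10\sqrt2\,\Lip(f)\sqrt k\,m^{-\frac{\log2}{2n}}\le15\Lip(f)\sqrt k\,m^{-\frac1{3n}}\qquad\text{for all }m\ge1.
\]
This implies \eqref{eq:CLSW} with $C=1/4$ whenever $n\,m^{1/(12n)}\ge60$. The latter holds for all $m\ge1$ if $n\ge60$. It also holds for all $n$ once $m$ exceeds an absolute constant, because $n\,m^{1/(12n)}\ge\frac1{12}\log m$.
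\end{rem}

\begin{rem}\label{rem:three}
A third hidden layer doubles the exponent. The grid $P_q$ covers $K$ in the $\ell_1$-norm with radius $\delta=k/(2q)$. In \eqref{eq:layers}, take instead $u_i=\ReLU(2-\|\x-\p_i\|_1/\delta)$, computing absolute values by $|s|=\ReLU(s)+\ReLU(-s)$. Again some $u_j\ge1$, and now $u_i>0$ forces $\|\x-\p_i\|_2<2\delta$. So $(2d+2)|P_q|$ neurons give error at most $\Lip(f)k/q$. For fixed $k$ and $d$, this is $E_m=O(\Lip(f)\,m^{-1/k})$.
\end{rem}

\subsection{Expressive Power for Functions on Smooth Manifolds}

For inputs on a manifold, only the cover changes.

\begin{thm}\label{thm:manifold}
Let $\mathcal{M}\subset\R^d$ be a compact Riemannian submanifold of dimension $k\ge1$, with volume $V$, geodesic diameter $D<\infty$, and geodesic covering regularity $R$ for resolutions up to $T_0$. Let $f:\mathcal{M}\to\R$ be Lipschitz for the Euclidean norm. Then for every $m\ge2V(R\sqrt k/T_0)^k$,
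\begin{equation}\label{eq:manifold}
\inf_{f_0\in F_m^d}\ \sup_{\x\in\mathcal{M}}|f(\x)-f_0(\x)|
\le\Lip(f)\big(6DR\sqrt k\big)^{\frac12}\Big(\frac{2V}{m}\Big)^{\frac1{2k}}.
\end{equation}
\end{thm}

\begin{proof}
A translation can be absorbed in the first affine map, so we may assume $\bm0\in\mathcal{M}$. Put $\delta=R\sqrt k\,(2V/m)^{1/k}\le T_0$. By \eqref{eq:mancover}, there is a $\delta$-cover with at most $m/2$ points. Apply Theorem \ref{thm:cover} with $r=D$.
\end{proof}

\begin{rem}
Let $1/\tau$ be the condition number of $\mathcal{M}$, so that $\tau$ is its reach, and put $\Lambda=\log(2dVR/\tau)$. The bound printed in \cite[Theorem 3.3]{CLSW} is $C\Lip(f)D\Lambda\,m^{-C/\Lambda}$. The proof given there projects to dimension $O(k\Lambda)$, tacitly with $\Lambda$ bounded below by a positive constant, say $\Lambda\ge1$, and yields this bound with $k\Lambda$ in place of $\Lambda$.

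For $m$ beyond a threshold depending only on $k,D,V,R,T_0$, the right-hand side of \eqref{eq:manifold} is at most $\frac14\Lip(f)D\,m^{-1/(4k)}$. Hence, with $C=1/4$, Theorem \ref{thm:manifold} gives the bound with $k\Lambda$ whenever $\Lambda\ge1$, and the printed bound whenever $\Lambda\ge k$.
\end{rem}

\begin{rem}
The printed bound does need correcting. Dilating $\mathcal{M}$ by a factor $s$ adds $(k-1)\log s$ to $\Lambda$. For $k\ge2$, then, $\Lambda$ can take any real value, and the printed bound can be negative.

Nor can the factor $k$ be dropped from the exponent when $\Lambda=1$. Take such an $\mathcal{M}$ containing a flat $k$-dimensional cube. The printed bound, with a threshold for $m$ uniform in $f$, would give error $O(m^{-C})$ for all $1$-Lipschitz functions on that cube. For fixed $k$, all networks with $k$ inputs and $m$ neurons fit into one feedforward architecture with $O(m^2)$ weights, if connections may skip layers. By Yarotsky \cite[Theorem 4(a)]{Yarotsky}, such a ReLU architecture needs at least $c_k\va^{-k/2}$ weights, with $c_k>0$, to approximate every function in the unit ball of $W^{1,\infty}([0,1]^k)$ uniformly within $\va\in(0,1)$. This forces $C\le4/k$, so $C$ would not be universal.
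\end{rem}

\end{document}
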